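# Identifying Optimal Treatment Regimes in MPDAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when observational data determine the best way to treat, if the causal graph is known only up to a maximally oriented partially directed acyclic graph (MPDAG). All variables are observed and finite-valued, and densities are positive. Treatments are assigned in sequence, each using all earlier treatments and a growing set of covariates that it cannot affect. We call an optimal regime identifiable if, for all state spaces, densities, and utilities of the outcomes, some regime is optimal in every DAG that the MPDAG represents. This can hold when the causal effect is not identifiable. We prove a necessary and sufficient condition for it and decide the condition in polynomial time. When it fails, the worst-case number of regimes needed to include an optimal one is the chromatic number of a conflict graph on the DAGs. If all covariates are measured at baseline, the largest fraction of the optimal value that can be guaranteed for all positive utilities is the reciprocal of that graph's fractional chromatic number.

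## 1 Introduction

Conditional causal effects are often estimated in order to make a choice. A clinic may need to decide which test to order and then, given the result, which drug to prescribe. A plan of this kind is a *dynamic treatment regime* (Robins, 1986; Murphy, 2003). The usual approach is to identify the relevant effects and then optimize. This paper studies when the optimum can be found, whether or not the effects can.

We suppose that data and expert knowledge have narrowed the causal graph to an MPDAG (Meek, 1995a). The graph $X - Y$ shows that choices and effects can come apart. The effect of $X$ on $Y$ is not identifiable. Yet the level $x$ that maximizes $E[Y\mid x]$ is optimal if $X\to Y$, and it is also optimal if $X\gets Y$, where all levels are equally good. With several treatments the question is harder. Different DAGs give influence to different treatments, and a treatment with no causal path to the outcome can matter through the information it produces.

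For MPDAGs, Perković (2020) characterizes the identifiable total effects. LaPlante and Perković (2025) give a complete algorithm for conditional effects, including those whose conditioning set is affected by treatment. When identification fails, the possible effects can be listed (Maathuis et al., 2009; Guo and Perković, 2021; LaPlante and Perković, 2025). These results do not say when different effects call for different actions.

Work on decisions has mostly used other settings. Dawid and Didelez (2008) and Tian (2008) identify the values of regimes in a single graph with latent variables. Cui and Tchetgen Tchetgen (2021) show, in an instrumental variable model, that an optimal rule can be identified without its value. Park and Lee (2026) study which sets of variables are worth intervening on given a partial ancestral graph. Manski (2009) proposes randomizing treatment when its effect is ambiguous. We know of no earlier characterization of when Markov equivalent DAGs share an optimal regime.

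We give three results, for finite-valued variables with positive densities and for regimes that remember their whole history. Each is a worst-case statement over state spaces, densities, and utilities.

- A set of DAGs always shares an optimal regime exactly when no two of them *conflict* (Theorem 3).
- A polynomial-time graphical algorithm decides whether an MPDAG contains a conflict, and specifies a common optimal regime if it does not (Theorem 5).
- The chromatic number of the conflict graph is the number of regimes one must list to be sure of including an optimal one. With baseline covariates, its fractional chromatic number gives the exact multiplicative cost of not knowing the DAG (Theorem 6).

Section 2 sets out the problem. Sections 3–5 present the three results in turn, and Section 6 discusses their limits. Full proofs are in the appendices.

## 2 Preliminaries

**Graphs.** We use the graphical terminology of LaPlante and Perković (2025). Let $\mathcal G$ be an MPDAG on $\mathbf V$, and let $[\mathcal G]$ be the set of DAGs it represents. These DAGs have the same adjacencies, unshielded colliders, and d-separations. A path $\langle V_0,\dots,V_k\rangle$ is *causal* if it has the form $V_0\to\dots\to V_k$. It is *possibly causal* if the graph has no edge $V_i\gets V_j$ with $i<j$. It is *chordless* if only consecutive nodes are adjacent. A path from the treatment set is *proper* if only its first node is a treatment.

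**Treatments, Covariates, and Outcomes.** Fix treatments $\mathbf X=\{X_1,\dots,X_T\}$, outcomes $\mathbf Y\subseteq\mathbf V\setminus\mathbf X$, and covariate sets $\mathbf Z_1\subseteq\dots\subseteq\mathbf Z_T\subseteq\mathbf V\setminus\mathbf X$. Outcomes and covariates may overlap. The set $\mathbf Z_t$ is available when $X_t$ is assigned, so we assume throughout that
$$\text{no DAG in }[\mathcal G]\text{ has a causal path from }X_t\text{ to }\mathbf Z_t,\qquad t=1,\dots,T.\tag{1}$$
The covariates are *baseline* if $\mathbf Z_1=\dots=\mathbf Z_T$, and we then write $\mathbf Z$ for this set. This is the case of one joint treatment decision.

We write $\mathcal D^-$ for the subgraph of $\mathcal D$ induced by $\mathbf V\setminus\mathbf X$. The DAGs $\mathcal D^-$, $\mathcal D\in[\mathcal G]$, share adjacencies and unshielded colliders, so they are Markov equivalent.

**Instances.** An *instance* consists of a finite state space for each node, a positive density $f$ that is Markov compatible with $\mathcal G$, and a real utility $u(\mathbf y)$. A node with one state is *trivial*. Allowing trivial nodes is only a convenience, since independent noise could replace them. Each $\mathcal D\in[\mathcal G]$ gives the interventional density
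$$f_{\mathcal D}(\mathbf v\setminus\mathbf x\mid do(\mathbf x))=\prod_{V\notin\mathbf X}f(v\mid \mathrm{pa}(v,\mathcal D)).\tag{2}$$
We call its factors *kernels* and write $E_{\mathcal D}$ for its expectations. Its marginal on a set depends only on the treatments that have a proper causal path to that set.

**Regimes.** A *regime* $\pi$ consists of distributions $\pi_t(x_t\mid h_t)$, where $h_t=(\mathbf z_t,x_1,\dots,x_{t-1})$ is the *history* at stage $t$. Its *value* in $\mathcal D$ is
$$J_{\mathcal D}(\pi)=\sum_{\mathbf v}u(\mathbf y)\,f_{\mathcal D}(\mathbf v\setminus\mathbf x\mid do(\mathbf x))\prod_{t=1}^T\pi_t(x_t\mid h_t).$$
The regime is *optimal in* $\mathcal D$ if it attains the maximum value $J^*_{\mathcal D}$.

**Backward Induction.** Put $W^{\mathcal D}_{T+1}=u$ and
$$Q^{\mathcal D}_t(h_t,x_t)=E_{\mathcal D}[W^{\mathcal D}_{t+1}\mid do(\mathbf x),\mathbf z_t],\qquad W^{\mathcal D}_t(h_t)=\max_{x_t}Q^{\mathcal D}_t(h_t,x_t).$$
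By (1), the expectation does not depend on treatments after stage $t$. Telescoping gives
$$J^*_{\mathcal D}-J_{\mathcal D}(\pi)=\sum_{t}\sum_{h_t,x_t}\big(W_t^{\mathcal D}-Q_t^{\mathcal D}\big)\,f_{\mathcal D}(\mathbf z_t\mid do(\mathbf x))\prod_{r\le t}\pi_r(x_r\mid h_r).\tag{3}$$
So $\pi$ is optimal exactly when it maximizes $Q^{\mathcal D}_t$ at every history it reaches. By positivity, the histories it reaches do not depend on $\mathcal D$.

**Identifiability.** *An optimal regime is identifiable in* $\mathcal G$ if every instance has a regime that is optimal in all DAGs of $[\mathcal G]$. Such a regime can be chosen knowing only $\mathcal G$, $f$, and $u$.

## 3 Identifiability Condition

### 3.1 Active Treatments

We first single out the treatments that matter in a given DAG. For $\mathbf S\subseteq\mathbf V\setminus\mathbf X$, let
$$\mathbf N_t(\mathbf S)=\big\{Z\in\mathbf Z_t:\ Z\not\perp_d \mathbf S\setminus\mathbf Z_t\mid \mathbf Z_t\setminus\{Z\}\text{ in }\mathcal D^-\big\}.$$
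These are the covariates that help predict $\mathbf S$ at stage $t$. The set is the same for every $\mathcal D\in[\mathcal G]$.

**Definition 1 (Active Treatments and Stage Effects).** Let $\mathcal D\in[\mathcal G]$ and $\mathbf S_T^{\mathcal D}=\mathbf Y$. For $t=T,\dots,1$, call $X_t$ (and stage $t$) *active* in $\mathcal D$ if $\mathcal D$ has a proper causal path from $X_t$ to $\mathbf S_t^{\mathcal D}$. Put
$$\mathbf S^{\mathcal D}_{t-1}=\begin{cases}\mathbf S^{\mathcal D}_t\cup\mathbf N_t(\mathbf S^{\mathcal D}_t)&\text{if }X_t\text{ is active},\\ \mathbf S^{\mathcal D}_t&\text{otherwise}.\end{cases}$$
We call $\mathbf S_t^{\mathcal D}$ the *target set* at stage $t$. The *stage effect* is
$$\theta^{\mathcal D}_t=f_{\mathcal D}(\mathbf s^{\mathcal D}_t\setminus\mathbf z_t\mid do(\mathbf x),\mathbf z_t).$$

Thus a covariate becomes a target for earlier treatments once it informs an active one. This recursion adapts the search for requisite observations in an influence diagram (Shachter, 1998; Lauritzen and Nilsson, 2001). Stage effects are conditional effects whose conditioning set may be affected by earlier treatments. We say that two effects *differ* if they are unequal in some instance.

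### 3.2 The Condition

**Definition 2 (Conflict).** Two DAGs in $[\mathcal G]$ *conflict at stage* $t$ if $X_t$ is active in both and one of the following holds.

- (a) Some later treatment is active in exactly one of them.
- (b) They have the same later active treatments, and hence the same target set at stage $t$, but their stage-$t$ effects differ.

They *conflict* if they conflict at some stage.

**Theorem 3 (Identifiability Condition).** *Let $\mathcal G$ be an MPDAG satisfying (1).*

1. *If no two DAGs in a subset of $[\mathcal G]$ conflict, then every instance has a regime that is optimal in all of them.*
2. *There is a single instance in which no two conflicting DAGs share an optimal regime.*

*In particular, an optimal regime is identifiable in $\mathcal G$ if and only if no two DAGs in $[\mathcal G]$ conflict.*

**Proof Sketch.** The proof is in Appendix B. For the first claim, $Q_t^{\mathcal D}$ is constant in $x_t$ when $X_t$ is inactive, and it is the same function in all the DAGs where $X_t$ is active.

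For the second, we turn any numerical disagreement into a disagreement about what to do. We let one coordinate of $X_t$ influence a target in both DAGs. We then multiply its payoff by an independent quantity whose mean is positive in one DAG and negative in the other. The main difficulty is that the utility cannot depend on targets outside $\mathbf Y$. We reward these targets indirectly, by letting them control the accuracy of signals on which later treatments bet. Van Merwijk et al. (2022) use bets of this kind to characterize the value of information in one influence diagram. Here they must be built from one observational density whose interventional behavior we can compute in every DAG of the class. ∎

### 3.3 Special Cases

If every treatment is active in every DAG, then (a) cannot occur. An optimal regime is then identifiable exactly when all stage effects are.

With baseline covariates, conflict has a direct graphical form. Let $\mathcal G(\mathcal D,\mathcal D')$ be the MPDAG obtained by undirecting the edges on which $\mathcal D$ and $\mathcal D'$ disagree.

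**Proposition 4 (Baseline Covariates).** *Assume (1) and baseline covariates. Then $X_t$ is active in $\mathcal D$ if and only if it has a proper causal path to $\mathbf Y$. Two DAGs conflict if and only if they share an active treatment and their effects $f_{\mathcal D}(\mathbf y\setminus\mathbf z\mid do(\mathbf x),\mathbf z)$ differ. These effects differ if and only if $\mathcal G(\mathcal D,\mathcal D')$ has a proper possibly causal path from $\mathbf X$ to $\mathbf Y$ whose first edge is undirected. In that case, they differ in an instance where $\mathbf Z$ is trivial.*

### 3.4 Examples

**Example 1 (Trees).** Let $\mathcal G$ be an undirected tree with one outcome $Y$, no covariates, and any nonempty set of treatments. The effect of $\mathbf X$ on $Y$ is not identifiable. In each DAG, the ancestors of $Y$ form a path, so at most one treatment $X_t$ is active. The effect is then $f(y\mid x_t)$. Hence no two DAGs conflict, and maximizing $E[u(Y)\mid x_t]$ separately for each $t$ is optimal in every DAG.

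**Example 2 (Recording an Intermediate Response).** Let $\mathcal G$ have edges $X_1-Z$, $Z\to X_2\to Y$, and $Z\to Y$. Take $\mathbf Z_1=\emptyset$ and $\mathbf Z_2=\{Z\}$. Both DAGs have the stage-2 effect $f(y\mid x_2,z)$, and $X_1$ is active in only one. So an optimal regime is identifiable. If instead $\mathbf Z_2=\emptyset$, the stage-2 effects differ and identifiability is lost.

**Example 3 (Choosing a Test).** Let $\mathcal G$ have edges $X_1\to Z\gets U$, $U\to X_2$, $U\to Y$, and $X_2-Y$. Again take $\mathbf Z_1=\emptyset$ and $\mathbf Z_2=\{Z\}$. The treatment $X_1$ selects a test for $U$ and has no causal path to $Y$. Both treatments are active when $X_2\to Y$, and neither is active otherwise. So an optimal regime is identifiable.

Now add a treatment $X_3$ with $U\to X_3$, $X_3-Y$, and $\mathbf Z_3=\{Z\}$. The DAG with $X_2\to Y$ conflicts at stage 1 with the DAG with $X_3\to Y$: the best test depends on which treatment works. Neither conflicts with the remaining DAG, where $X_2\gets Y\to X_3$. So it is not enough to compare DAGs that differ in one edge.

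## 4 Identification Algorithm

The class $[\mathcal G]$ can be exponentially large, so we cannot check all its pairs. We show that, in the absence of conflicts, the DAGs in which a treatment is active are represented by a single MPDAG $\mathcal G_t$, whenever there are any. The algorithm builds these graphs backward in time.

### 4.1 The Algorithm

Suppose that an MPDAG $\mathcal G_s$ and a node set $\mathbf R_s$ have been stored for some $s>t$. Let $M\notin\mathbf X$ be such that $\mathcal G_s$ contains $X_t\to M$ or $X_t-M$. Form $\mathcal H$ from $\mathcal G_s$ by orienting $X_t\to M$ and applying Meek's rules. We call $\mathcal H$ a *candidate at stage $t$, produced by $(s,M)$*, if it has a chordless proper causal path from $X_t$ to $\mathbf R_s$ that starts with $X_t\to M$.

> **Algorithm 1: Optimal Regime Identification for MPDAGs**
>
> 1. Let $\mathcal G_{T+1}=\mathcal G$ and $\mathbf R_{T+1}=\mathbf Y$.
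> 2. For $t=T,\dots,1$:
>    - (a) List the candidates at stage $t$. If there are none, store nothing and go to the next $t$.
>    - (b) If two candidates are different graphs, return FAIL. Otherwise, store the candidate as $\mathcal G_t$, and let $s$ be the smallest index that produces it.
>    - (c) If the effect of $\mathbf X$ on $\mathbf R_s\setminus\mathbf Z_t$ given $\mathbf Z_t$ is not identifiable in $\mathcal G_t$, return FAIL.
>    - (d) Store $\mathbf R_t=\mathbf R_s\cup\mathbf N_t(\mathbf R_s)$.
> 3. Return one DAG $\mathcal D_t\in[\mathcal G_t]$ for each stored $\mathcal G_t$, $t\le T$.

Step 2(c) is the problem solved by LaPlante and Perković (2025). In the second graph of Example 3, the algorithm stores the DAG with $X_3\to Y$ as $\mathcal G_3$ and the DAG with $X_2\to Y$ as $\mathcal G_2$. Both are candidates at stage 1, so it fails in step 2(b).

### 4.2 Soundness and Completeness

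**Theorem 5 (Correctness of Algorithm 1).** *Assume (1). Algorithm 1 can be run in time polynomial in $|\mathbf V|$. It returns FAIL if and only if an optimal regime is not identifiable in $\mathcal G$. Otherwise, in every instance, the following regime is optimal in all of $[\mathcal G]$: choose $x_t$ to maximize $Q_t^{\mathcal D_t}$ if $\mathcal D_t$ was returned, and arbitrarily if not.*

**Proof Sketch.** The proof is in Appendix C. The candidates cover exactly the DAGs in which $X_t$ is active. Two different candidates disagree either about a later active treatment or about a causal path out of $X_t$, and both cases give a conflict. When there is one candidate, only a conflict of type (b) remains possible, and step 2(c) tests for it. ∎

Each treatment is thus chosen on the assumption that it matters. As Example 1 shows, the assumptions made for different treatments need not hold in any one DAG. The time bound covers the graphical algorithm, not the numerical evaluation of $Q_t$.

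## 5 An Extension for Non-identifiable Regimes

When Algorithm 1 fails, one could shortlist several regimes for a trial, or hedge by randomizing. Let $L$ be the smallest number such that every instance has a list of $L$ regimes that includes an optimal regime for each DAG. Let
$$\rho=\inf_{\text{instances with }u>0}\ \sup_\pi\ \min_{\mathcal D\in[\mathcal G]}\frac{J_{\mathcal D}(\pi)}{J^*_{\mathcal D}}.$$
This is the fraction of the optimal value that can be guaranteed with unlimited observational data.

The *conflict graph* $\Gamma$ has vertex set $[\mathcal G]$ and joins the pairs that conflict. Write $\chi(\Gamma)$ for its chromatic number. Its fractional chromatic number $\chi_f(\Gamma)$ is given by
$$\frac1{\chi_f(\Gamma)}=\max_{I}\ \min_{\mathcal D\in[\mathcal G]}P(\mathcal D\in I),\tag{4}$$
where $I$ ranges over random independent sets of $\Gamma$.

**Theorem 6 (The Cost of Not Knowing the DAG).** *Assume (1). Then $L=\chi(\Gamma)$ and $\rho\ge1/\chi_f(\Gamma)$. If the covariates are baseline, then $\rho=1/\chi_f(\Gamma)$.*

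**Proof Sketch.** The proof is in Appendix D. By Theorem 3, in the worst case one regime can serve exactly the independent sets of $\Gamma$. With baseline covariates, we take many independent copies of each conflict and multiply their utilities. Any fixed choice of treatments then earns a negligible fraction of the optimum outside some independent set. ∎

**Corollary 7.** *Assume (1) and baseline covariates. Then $\rho=1$ or $\rho\le1/2$. For a single treatment with $N\ge1$ different effects among the DAGs where it is active, $L=N$ and $\rho=1/N$. Computing $\rho$ is #P-hard, even for one treatment and no covariates.*

So for one treatment, it is worst-case optimal to pick one of these $N$ effects uniformly and act on it. For joint treatments one can do better.

**Example 4 (Sharing Regimes).** Let $\mathcal G$ consist of $m$ disjoint edges $X_i-Y_i$, with $\mathbf Y=\{Y_1,\dots,Y_m\}$. Each DAG is determined by its set of active treatments, and two DAGs conflict when these sets are distinct and intersect. The sets containing $X_1$ form a clique, and pairing each set with its complement gives a coloring. So there are $2^m$ possible effects, while $L=1/\rho=2^{m-1}$.

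## 6 Discussion

Our results show that an MPDAG determines an optimal regime exactly when each treatment faces the same problem in all the DAGs where it matters. They also give the conditional effects of LaPlante and Perković (2025) a specific role in sequential decisions: one must identify the stage effects, and only within the subclasses $[\mathcal G_t]$.

The necessity results range over all finite state spaces and utilities. For a fixed state space or a restricted utility, our condition remains sufficient but may not be necessary. In Example 4, for instance, a utility that is additive in the $Y_i$ always has a common optimal regime. We determine $\rho$ exactly only for baseline covariates, and otherwise give a lower bound. Finally, we do not treat latent variables or regimes that forget part of their history.

# Supplement

## A Existing Results

An edge $A\to B$ is *covered* if $\mathrm{Pa}(B)=\mathrm{Pa}(A)\cup\{A\}$.

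**Lemma 8** (Chickering, 1995). *Any DAG can be turned into any Markov equivalent DAG by successive reversals of covered edges, reversing only edges on which the two disagree. All intermediate graphs are Markov equivalent DAGs.*

**Lemma 9** (Meek, 1995a). *Add to an MPDAG orientations that hold in one of its DAGs, and apply Meek's rules. This takes polynomial time. The result represents exactly those of its DAGs that have these orientations, and an edge is directed in it if and only if all these DAGs agree on the edge.*

**Lemma 10.** *Suppose that two nodes are d-connected given $\mathbf C$ in a DAG.*

1. (Meek, 1995b) *They are dependent given $\mathbf C$ under some positive, Markov compatible density on binary variables.*
2. (LaPlante and Perković, 2025, Appendix F) *They are joined by a definite status path in the DAG's CPDAG that is open given $\mathbf C$. So this path has the same colliders in all equivalent DAGs, none of its non-colliders is in $\mathbf C$, and each collider has a path to $\mathbf C$ that is causal in all equivalent DAGs.*

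**Lemma 11** (LaPlante and Perković, 2025, Section 5.1, Theorem 7, and Appendix F). *Let $\mathbf X',\mathbf S,\mathbf C$ be disjoint node sets in an MPDAG $\mathcal H$. Consider the proper possibly causal paths from $\mathbf X'$ to $\mathbf S\cup\mathbf C$ whose first edge is undirected.*

1. *If there are none, the effect of $\mathbf X'$ on $\mathbf S$ given $\mathbf C$ is identifiable.*
2. *The effect is not identifiable if one starts at $X$ and some $\mathcal D\in[\mathcal H]$ violates*
$$\mathbf S\perp_d X\mid \mathbf X'\setminus\{X\},\mathbf C\quad\text{in }\mathcal D_{\overline{\mathbf X'\setminus\{X\}}\,\underline X}.\tag{5}$$

The graph in (5) omits the edges into $\mathbf X'\setminus\{X\}$ and out of $X$. In Lemma 11, identifiability refers to all positive densities, including continuous ones.

## B Proofs for Section 3: Identifiability Condition

The *product* of several densities gives each node the tuple of its values in independent copies. The product is Markov compatible with $\mathcal G$, and (2) factorizes over the copies in every DAG. A *bit* is a coordinate of a node with values $\pm1$. We write $[\,\cdot\,]$ for an indicator. Note that a shortest proper causal path from a treatment to a set in a DAG is chordless. The main proofs use Lemmas 12–17, which follow them.

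### B.1 Main Results

**Proof of Theorem 3.** For claim 1, suppose that $X_t$ is active in two DAGs that do not conflict. From stage $t$ on, they have the same active stages and target sets, and the same effects at active stages. By Lemma 12 and backward induction, they have the same $Q_t$. At each stage, maximize this common function, or choose arbitrarily if $X_t$ is active in none of the DAGs. By Lemma 12, any choice maximizes $Q_t$ in a DAG where $X_t$ is inactive. So (3) vanishes in every DAG of the subset.

For claim 2, it suffices to prove the following for each conflicting pair $\mathcal D,\mathcal D'$.

> $(\ast)$ For some instance and some stage $t$, the functions $Q_t^{\mathcal D}(h_t,\cdot)$ and $Q_t^{\mathcal D'}(h_t,\cdot)$ have no common maximizer at any history $h_t$.

Indeed, take the product of these instances and add their utilities. Each $Q_t$ is then a sum over copies, so $(\ast)$ holds for all conflicting pairs at once. Claim 2 follows from (3).

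Let $t$ be the last stage at which $\mathcal D$ and $\mathcal D'$ conflict. We will use this observation.

> $(\ast\ast)$ Let $r>t$ be active in both DAGs. Then they have the same target set at stage $r$, and any chordless proper path from $X_r$ to it that is causal in one DAG is causal in the other.

If this failed, the DAGs would conflict at stage $r$, by Definition 2(a) or Lemma 13.

**CASE 1: The conflict has type (a).** Let $s>t$ be the last stage that is active in exactly one DAG, say $\mathcal D$. The target sets at stage $s$ agree. Take a shortest proper causal path in $\mathcal D$ from $X_s$ to this set. It is not causal in $\mathcal D'$.

Choose $A\in\mathbf S_t^{\mathcal D}$ and $B\in\mathbf S_t^{\mathcal D'}$ at the ends of proper causal paths from $X_t$ in $\mathcal D$ and $\mathcal D'$, respectively. Use the density of Lemma 16 as a base, and add the following scores, which are defined before Lemma 15:

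- $\psi_*$, the bare score along the path from $X_s$, built for $\mathcal D$;
- $\psi_A^{+}$ and $\psi_A^-$, the scores of $[A=1]$ and $[A=-1]$, built for $\mathcal D$;
- $\psi_B$, the score of $[B=e]$, built for $\mathcal D'$, where $e\in\{\pm1\}$ is chosen below.

By $(\ast\ast)$, the wires of $\psi_*$ after stage $s$ are causal in both DAGs. So $\psi_*$ reduces to a constant $\lambda\ge0$ in $\mathcal D'$ and to $\lambda+\delta$ in $\mathcal D$, with $\delta>0$. For $\mu>0$, let
$$u=\psi_*\psi_A^++\lambda\psi_A^-+\mu\psi_B.$$
In either DAG, the reductions of $\psi_A^+$ and $\psi_A^-$ sum to a constant. So Lemma 15 gives constants $b_A,b_B>0$ with
$$Q_t^{\mathcal D}=\text{const}+\delta b_A\,f_{\mathcal D}(A=1\mid do(x_t))+O(\mu),$$
$$Q_t^{\mathcal D'}=\text{const}+\mu b_B\,f_{\mathcal D'}(B=e\mid do(x_t)).$$
By Lemma 16, both probabilities depend on the binary $x_t$. Choose $e$ so that they have different maximizers, and take $\mu$ small. Then $(\ast)$ holds.

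**CASE 2: The conflict has type (b).** Write $\mathbf S_t$ for the common target set. Let $f$ be a density under which the stage-$t$ effects are unequal.

We first make the treatments $\mathbf X_{>t}=\{X_{t+1},\dots,X_T\}$ trivial. Let $t^+$ and $\mathbf B_t$ be as in Lemma 12. They are the same for both DAGs. If $t^+\le T$, the proof of that lemma shows that $\theta_{t^+}$ depends on $\mathbf z_{t^+}$ only through $\mathbf b_t$. Hence
$$\theta_t^{\mathcal D}=f_{\mathcal D}(\mathbf b_t\setminus\mathbf z_t\mid do(\mathbf x),\mathbf z_t)\ \theta^{\mathcal D}_{t^+},$$
and likewise for $\mathcal D'$. The second factors agree, since there is no conflict at stage $t^+$. So the first factors are unequal. If $t^+=T+1$, the first factor is the stage effect itself, and the same conclusion holds.

Define
$$\tilde f=\prod_{V\notin\mathbf X_{>t}}f\big(v\mid \mathrm{pa}(v,\mathcal D)\setminus\mathbf x_{>t}\big).$$
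Reversing a covered edge leaves this product unchanged. If an endpoint is in $\mathbf X_{>t}$, no factor changes. Otherwise, the two affected factors have the same product by the chain rule. By Lemma 8, $\mathcal D'$ therefore gives the same $\tilde f$.

In neither DAG does a node of $\mathbf X_{>t}$ have a proper causal path to $\mathbf B_t\cup\mathbf Z_t$. This follows from (1) and the inactivity of the stages between $t$ and $t^+$. So passing to $\tilde f$ changes no kernel that enters the interventional marginal of $\mathbf B_t\cup\mathbf Z_t$. Thus the stage-$t$ effects are unequal under $\tilde f$, where $\mathbf X_{>t}$ is trivial.

Apply Lemma 17 with $\mathbf S=\mathbf S_t\setminus\mathbf Z_t$. It gives a base density in which $\mathbf X_{>t}$ is trivial, and a function $\varphi(\mathbf s)$ that would satisfy $(\ast)$ if it were allowed as a utility. To express it through $\mathbf Y$, take weights $w\ge0$ and put
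$$u=\sum_{\mathbf s'}w(\mathbf s')\prod_{V\in\mathbf S}\psi([V=s'_V]).$$
Here the indicators refer to base coordinates, and each score is built afresh for $\mathcal D$. By $(\ast\ast)$, all the wires are causal in both DAGs. So in both DAGs the reduced utility is $Kw$, where
$$K=\bigotimes_{V\in\mathbf S}\big(a_V\mathbf 1\mathbf 1^{\!\top}+b_VI\big),\qquad a_V\ge0,\quad b_V>0.$$
The matrix $K$ is invertible and maps constant vectors to constant vectors. Take $w=K^{-1}\varphi+C\mathbf 1$ with $C$ large. Then $Kw$ equals $\varphi$ up to a constant, and Lemma 15 gives $(\ast)$. ∎

**Proof of Proposition 4.** Every target set lies between $\mathbf Y$ and $\mathbf Y\cup\mathbf Z$. By (1), this gives the description of active treatments, and every stage effect equals $f_{\mathcal D}(\mathbf y\setminus\mathbf z\mid do(\mathbf x),\mathbf z)$. If a treatment is active in only one of two DAGs, their effects differ by Lemma 13. This gives the description of conflicts.

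Let $\mathcal H=\mathcal G(\mathcal D,\mathcal D')$, which is an MPDAG by Lemma 9. If it has no path of the stated kind, the effects agree by (1) and Lemma 11.

Otherwise, let $p=\langle X,V_1,\dots,V_k\rangle$ be a shortest such path. As in Guo and Perković (2021), we put all dependence on $p$. By minimality, $\langle V_1,\dots,V_k\rangle$ is chordless, and any edge between $X$ and $V_j$, $j\ge2$, is $X\to V_j$ in $\mathcal H$. By (1), $p$ avoids $\mathbf Z$. Give each node of $p$ a bit, with joint density proportional to $\prod(1+\tfrac12bb')$ over consecutive bits $b,b'$. Make all other nodes trivial.

One DAG, say $\mathcal D'$, has $X\gets V_1$. There $p$ has no collider, since any collider would be unshielded and so would appear in $\mathcal H$. The density therefore factorizes along $p$ in $\mathcal D'$, and intervening on $X$ does not affect $V_k$. In $\mathcal D$, all parents of $X$ are trivial. So $f_{\mathcal D}(v_k\mid do(x))=f(v_k\mid x)$, which depends on $x$. ∎

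### B.2 Supporting Results

**Lemma 12.** *Fix $\mathcal D$ and omit it from the notation. Let $t^+$ be the first active stage after $t$, or $T+1$ if there is none. Put $\mathbf B_t=\mathbf S_t\cap\mathbf Z_{t^+}$ if $t^+\le T$, and $\mathbf B_t=\mathbf Y$ otherwise.*

1. *$W_{t^+}$ depends only on $\mathbf B_t$ and on treatments with a proper causal path to $\mathbf S_t$.*
2. *$Q_t=E[W_{t^+}\mid do(\mathbf x),\mathbf z_t]$, which is determined by $W_{t^+}$ and $\theta_t$.*
3. *If $X_t$ is inactive, $Q_t$ does not depend on $x_t$.*

**Proof.** Claims 1 and 2 imply claim 3, because an inactive $X_t$ has no proper causal path to $\mathbf S_t\cup\mathbf Z_t$. Claims 1 and 2 hold for $t=T$. Assume them for $t$ and consider $t-1$.

If $X_t$ is inactive, then $W_t=Q_t$, and the target set and next active stage are unchanged. Both claims follow, the second by iterated expectation.

If $X_t$ is active, then $(t-1)^+=t$, and claim 2 follows from claim 1 and the definition of $Q_{t-1}$. For fixed $\mathbf x$, the density (2) is positive and Markov compatible with $\mathcal D^-$. So $\theta_t$ does not depend on any coordinate of $\mathbf z_t$ outside $\mathbf N_t(\mathbf S_t)$. It is therefore a conditional density of the interventional marginal on $\mathbf S_{t-1}$. That marginal depends only on treatments with a proper causal path to $\mathbf S_{t-1}$. Averaging $W_{t^+}$ against $\theta_t$ and maximizing over $x_t$ gives claim 1. ∎

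The next two constructions add bits to an existing density. In every DAG of $[\mathcal G]$, each new bit will have a positive kernel that depends only on its node's parents and on older coordinates of its node. The extended density is then Markov compatible with $\mathcal G$. Its kernels are the products of the old and new kernels, so the old coordinates keep their interventional densities.

Let $p$ be a chordless proper path from $X_s$ that is causal in some DAG of $[\mathcal G]$. A *wire* along $p$ adds one bit to each node of $p$. These bits are independent of all older coordinates, with density proportional to $\prod(1+\tfrac12bb')$ over consecutive bits. Write $\xi$ for the first bit and $\tau$ for the last. By (1), none of the bits lies in $\mathbf Z_s$.

**Lemma 13 (Wires).** *A wire has kernels as above in every $\mathcal D\in[\mathcal G]$, and $E_{\mathcal D}[\tau\mid do(\mathbf x)]=c_{\mathcal D}\,\xi$. Here $c_{\mathcal D}=2^{-\mathrm{length}(p)}$ if $p$ is causal in $\mathcal D$, and $c_{\mathcal D}=0$ otherwise. In particular, suppose that $p$ ends in a set $\mathbf S$ and is causal in exactly one of two DAGs. Then their effects of $\mathbf X$ on $\mathbf S\setminus\mathbf Z_s$ given $\mathbf Z_s$ differ.*

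**Proof.** The path is chordless and has no collider in one DAG, so it has none in any. Assign each factor to the head of its edge. Each bit receives at most one factor. Its kernel is half that factor, or $1/2$ if it receives none.

If the first edge is out of $X_s$, the path is causal, and each edge halves the mean. Otherwise, the intervention removes the only factor containing $\xi$, and $\tau$ is uniform. For the last claim, add the wire to the density in which all nodes are trivial. ∎

**Lemma 14 (Signals).** *Let $Z\in\mathbf N_s(\mathbf S)$, and let $\iota$ be a $\{0,1\}$-valued function of the existing coordinates of $Z$. One can add bits outside $\mathbf X$, with kernels as above, including a bit $\sigma$ at a node of $\mathbf S\setminus\mathbf Z_s$, so that the following holds in every DAG of $[\mathcal G]$. Under $do(\mathbf x)$ and given all older coordinates, the joint density of $\sigma$ and the new bits in $\mathbf Z_s$ is proportional to*
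$$1+c\,\iota\,\sigma\,\omega,$$
*where $\omega$ is the product of the new bits in $\mathbf Z_s$ and $c>0$ is a constant.*

**Proof.** Apply Lemma 10(2) in $\mathcal D^-$ to get a path $q$ from $Z$ to $\mathbf S\setminus\mathbf Z_s$ that is open given $\mathbf Z_s\setminus\{Z\}$. For each collider, take a path that is causal in all the DAGs $\mathcal D^-$ and ends at its first node in $\mathbf Z_s$. Call these paths *branches*. A branch may have length zero.

Put a bit on each node of $q$, with $\sigma$ at the last node. Put a further bit on each node of each branch after its collider, using separate bits wherever paths meet. Take the product of these factors:

- $1+\tfrac12bb'b''$ for the bits of each collider on $q$ and its two neighbors on $q$;
- $1+\tfrac12bb'$ for each remaining edge of $q$ and each edge of a branch.

The first bit of $q$ occurs in exactly one factor. In that factor, replace $\tfrac12$ by $\tfrac12\iota$.

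In any DAG, assign each factor to its collider or to the head of its edge. Each bit receives at most one factor, which gives its kernel as in Lemma 13. The factor containing $\iota$ belongs to $Z$ or to a child of $Z$, so these kernels have the required form. None is removed by the intervention.

Now sum out the new bits that lie outside $\mathbf Z_s$, other than $\sigma$. Each occurs in exactly two factors, and together they link all the factors. In the expansion of the product, only the empty term and the full term therefore survive. Each remaining bit occurs in exactly one factor, so the full term is $c\,\iota\,\sigma\,\omega$. ∎

**Scores.** Fix $\mathcal E\in[\mathcal G]$, a node $Z\in\mathbf S_t^{\mathcal E}$, and an indicator $\iota$ of the existing coordinates of $Z$. The *score* $\psi(\iota)$, *built for* $\mathcal E$, is a nonnegative function of $\mathbf Y$ defined recursively.

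If $Z\in\mathbf Y$, put $\psi(\iota)=\iota$. Otherwise, $Z\in\mathbf S_{s-1}^{\mathcal E}\setminus\mathbf S^{\mathcal E}_s$ for a unique $s>t$. Then $X_s$ is active in $\mathcal E$ and $Z\in\mathbf N_s(\mathbf S_s^{\mathcal E})$. Add a signal for $\iota$ with $\mathbf S=\mathbf S_s^{\mathcal E}$. Also add a wire along a shortest proper causal path in $\mathcal E$ from $X_s$ to $\mathbf S^{\mathcal E}_s$. We call this pair a *bet at stage $s$*. Put
$$\psi(\iota)=\psi([\sigma=1])\,\psi([\tau=1])+\psi([\sigma=-1])\,\psi([\tau=-1]),\tag{6}$$
where each inner score uses its own new bits. Inner bets are at stages after $s$, so the recursion ends. We fix the paths once for each node, so they do not depend on $\iota$.

A *bare score* is $\psi([\tau=1])$, where $\tau$ ends a new wire from some $X_s$ to $\mathbf S_s^{\mathcal E}$. We regard this wire as a bet with $\sigma=\omega=\iota=c=1$.

The *reduction* of a score in a DAG $\mathcal D\in[\mathcal G]$ is a function $a+b\iota$ with $a,b\ge0$. For $Z\in\mathbf Y$, it is $\iota$. Otherwise, substitute the reductions of the inner scores into (6). If their coefficients are $(a_1,b_1)$ for $\sigma$ and $(a_2,b_2)$ for $\tau$, the result is
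$$2a_1a_2+a_1b_2+a_2b_1+b_1b_2[\sigma=\tau].\tag{7}$$
Then replace $[\sigma=\tau]$ by $(1+c\,c_{\mathcal D}\,\iota)/2$. The coefficients $a,b$ do not depend on $\iota$. They depend on $\mathcal D$ only through which wires are causal, and $b>0$ if all are. Similarly, a bare score reduces to the constant $a+b(1+c_{\mathcal D})/2$, where $a,b$ are the coefficients of $\psi([\tau=1])$.

**Lemma 15 (Reduction).** *Take a base density in which $\mathbf X_{>t}$ is trivial. Let $u$ be a polynomial with nonnegative coefficients in bare scores and scores of base indicators. Suppose that each score occurs once, has its own bits, and has all its bets after stage $t$. Let $\bar u_{\mathcal D}$ result from replacing each score by its reduction in $\mathcal D$. Then, for every $\mathcal D\in[\mathcal G]$,*
$$Q_t^{\mathcal D}=E_{\mathcal D}[\bar u_{\mathcal D}\mid do(\mathbf x),\mathbf z_t],$$
*where the right side is computed under the base density.*

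**Proof.** Backward induction is defined for any utility on $\mathbf V\setminus\mathbf X$, and we allow such utilities in this proof. We remove bets one at a time, always taking one at the latest remaining stage $s$.

At that point, the treatments after stage $s$ are trivial, and the bet's inner bets have been removed. By (7), the current utility is $u_0+u_1[\sigma=\tau]$, where $u_1\ge0$. Neither $u_0$, $u_1$, nor any kernel outside the bet involves its bits.

By Lemma 14, the bet's bits in $\mathbf Z_s$ are uniform and independent of all coordinates outside the bet. Lemmas 13 and 14 give
$$Q_s^{\mathcal D}=E_{\mathcal D}\Big[u_0+u_1\,\frac{1+c\,c_{\mathcal D}\,\iota\,\omega\,\xi}{2}\ \Big|\ do(\mathbf x),\mathbf z_s\Big].$$
Since $u_1\ge0$, the choice $\xi=\omega$ is optimal whatever the other coordinates of $X_s$ are.

So $W_s^{\mathcal D}$ is unchanged if we delete the bet and replace $[\sigma=\tau]$ by $(1+c\,c_{\mathcal D}\,\iota)/2$. By the independence above, every $Q_r^{\mathcal D}$ with $r<s$ is also unchanged. Once all bets are removed, the utility is $\bar u_{\mathcal D}$ and $\mathbf X_{>t}$ is trivial. The claim follows. ∎

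For fixed state spaces, parametrize the positive compatible densities by their kernels in one DAG. Every conditional effect, in every DAG of $[\mathcal G]$, is a rational function of these parameters. Hence finitely many differences of effects that are each nonzero somewhere are all nonzero at a common density. We use this in the last two lemmas.

**Lemma 16.** *Suppose that $X_t$ has a proper causal path to $A$ in $\mathcal D$ and to $B$ in $\mathcal D'$. Make $\mathbf Z_t$ and the other treatments trivial, and give every remaining node one bit. For some density, $f_{\mathcal D}(A=1\mid do(x_t))$ and $f_{\mathcal D'}(B=1\mid do(x_t))$ both depend on $x_t$.*

**Proof.** Each dependence separately is achieved by a wire, with all other bits uniform and independent. So both hold at a common density. ∎

**Lemma 17 (Reversal).** *Let $\mathbf S$ be disjoint from $\mathbf X\cup\mathbf Z_t$, and let $X_t$ have a proper causal path to $\mathbf S$ in both $\mathcal D$ and $\mathcal D'$. Suppose that their effects of $\mathbf X$ on $\mathbf S$ given $\mathbf Z_t$ are unequal under a density $f_1$. Then there are a density and a function $\varphi(\mathbf s)$ with the following property. At every $(\mathbf x,\mathbf z_t)$, some change of $x_t$ alone strictly increases $E[\varphi\mid do(\mathbf x),\mathbf z_t]$ in at least one of the two DAGs. Any node of $\mathbf Z_t\cup(\mathbf X\setminus\{X_t\})$ that is trivial under $f_1$ remains trivial.*

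**Proof.** Let $f_2$ be the density of Lemma 16, with $A,B\in\mathbf S$. For all but finitely many $\nu$, the function $g=[A=1]+\nu[B=1]$ has interventional means $\beta_{\mathcal D}(x_t)$ and $\beta_{\mathcal D'}(x_t)$ that both depend on $x_t$. Fix such a $\nu$. If the two means have different maximizers, take $f_2$ and $\varphi=g$. So suppose that they have the same maximizer.

Fix a state $\mathbf s^*$ of $\mathbf S$ under $f_1$. For $k=(\mathbf x,\mathbf z_t)$, let $\alpha_{\mathcal D}(k)$ be the probability of $\mathbf s^*$ in $\mathcal D$ under $do(\mathbf x)$, given $\mathbf z_t$. Permuting the states of a node preserves the model. So for each $k$, the difference $\alpha_{\mathcal D}(k)-\alpha_{\mathcal D'}(k)$ is a nonzero rational function. We may therefore choose $f_1$, on the same state spaces, so that all these differences are nonzero. Let $m_k$ be the midpoint of $\alpha_{\mathcal D}(k)$ and $\alpha_{\mathcal D'}(k)$.

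Take the product of $f_1$ with one copy of $f_2$ for each $k$. Write $g_k$ and $\xi_k$ for the function $g$ and the treatment bit in copy $k$. Put
$$\varphi=\sum_k\big([\mathbf S=\mathbf s^*]-m_k\big)\,g_k,$$
where the indicator refers to the $f_1$ coordinates. If the $f_1$ coordinates of $(\mathbf x,\mathbf z_t)$ equal $j$, then
$$E_{\mathcal D}[\varphi\mid do(\mathbf x),\mathbf z_t]=\sum_k\big(\alpha_{\mathcal D}(j)-m_k\big)\,\beta_{\mathcal D}(\xi_k),$$
and likewise for $\mathcal D'$. The coefficient of the term $k=j$ is positive in one DAG and negative in the other. So flipping $\xi_j$ is a strict improvement in one of them. ∎

## C Proofs for Section 4: Identification Algorithm

### C.1 Main Result

**Proof of Theorem 5.** Regard stage $T+1$ as active in every DAG. We show that the following holds whenever the algorithm reaches stage $t$.

> There is no conflict after stage $t$. For $s>t$, the DAGs in which stage $s$ is active are exactly $[\mathcal G_s]$, or none if $\mathcal G_s$ was not stored. Each $\mathcal D\in[\mathcal G_s]$ has $\mathbf S^{\mathcal D}_{s-1}=\mathbf R_s$.

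This holds for $t=T$. Assume it for $t$.

*The candidates cover exactly the DAGs where $X_t$ is active.* If $\mathcal D$ belongs to a candidate produced by $(s,M)$, it has a proper causal path from $X_t$ to $\mathbf R_s\subseteq\mathbf S^{\mathcal D}_t$. So $X_t$ is active.

Conversely, let $X_t$ be active in $\mathcal D$, and let $s(\mathcal D)$ be its next active stage. Then $\mathbf S_t^{\mathcal D}=\mathbf R_{s(\mathcal D)}$. A shortest proper causal path $X_t\to M\to\cdots$ to this set is chordless. It is therefore causal in every DAG of $[\mathcal G]$ that contains $X_t\to M$. By Lemma 9, $(s(\mathcal D),M)$ produces a candidate that contains $\mathcal D$.

*Different candidates give a conflict.* Let $\mathcal H\ne\mathcal H'$ be candidates, labeled so that some $\mathcal D$ lies in $[\mathcal H]\setminus[\mathcal H']$. Take $\mathcal D'\in[\mathcal H']$, and let $(s,M)$ produce $\mathcal H'$. If the two DAGs have different active stages after $t$, they have a conflict of type (a).

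Otherwise, $\mathcal D\in[\mathcal G_s]$, and so $\mathcal D$ contains $X_t\gets M$. The path that makes $\mathcal H'$ a candidate ends in their common target set, and it is causal in $\mathcal D'$ but not in $\mathcal D$. Lemma 13 gives a conflict of type (b).

*A unique candidate leaves only type (b).* Suppose that all candidates equal $\mathcal G_t$. For each $\mathcal D\in[\mathcal G_t]$, the index $s(\mathcal D)$ produces $\mathcal G_t$. Any index that produces $\mathcal G_t$ is active throughout $[\mathcal G_t]$. Hence every $s(\mathcal D)$ equals the index $s$ in step 2(b).

Since there is no conflict at stage $s$, all DAGs in $[\mathcal G_t]$ have the same active stages after $t$, and their target set at stage $t$ is $\mathbf R_s$. By Lemma 18, step 2(c) then fails exactly when there is a conflict at stage $t$. If it does not fail, step 2(d) restores the induction hypothesis.

Thus the algorithm fails exactly when $[\mathcal G]$ contains a conflict, and Theorem 3 applies. The regime stated in Theorem 5 is the one constructed in the proof of Theorem 3.

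For the running time, each stage has at most $T|\mathbf V|$ pairs $(s,M)$. To test a pair, search $\mathcal H$ for a directed path, possibly of length zero, from $M$ to $\mathbf R_s$ that avoids $\mathbf X$ and all other neighbors of $X_t$. A shortest such path is chordless, because any chord would be directed forward by Lemma 9. The remaining operations are Meek closures, d-separation tests in a DAG, and the test of Lemma 18. ∎

### C.2 Supporting Result

**Lemma 18.** *Let $\mathbf X,\mathbf S,\mathbf C$ be disjoint node sets in an MPDAG $\mathcal H$. The effect of $\mathbf X$ on $\mathbf S$ given $\mathbf C$ is identifiable if and only if all DAGs in $[\mathcal H]$ agree on it under every positive finite-state density. This can be decided in polynomial time.*

**Proof.** One direction is immediate. For the other, assume agreement for finite state spaces. By Lemma 8, it suffices to show that a covered reversal within $[\mathcal H]$ preserves the effect for all positive densities.

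The reversal leaves (2) unchanged unless exactly one endpoint is a treatment. So let $\mathcal D$ contain $X\to M$ and $\mathcal D'$ contain $X\gets M$, with $X\in\mathbf X$ and $M\notin\mathbf X$. Only the kernel of $M$ changes in (2). Let $\mathcal A$ be $\mathcal D^-$ together with the node $X$ and the single edge $X\to M$.

Suppose that $X$ is d-connected to $\mathbf S$ given $\mathbf C$ in $\mathcal A$. Take the density of Lemma 10(1) for $\mathcal A$, with the other treatments trivial. The effect then depends on $x$ in $\mathcal D$. It does not in $\mathcal D'$, where no kernel in (2) involves $x$. This contradicts our assumption, so the d-separation holds.

For any density and any fixed $\mathbf x$, now let the extra node of $\mathcal A$ be a fair coin that selects between the two kernels of $M$. The d-separation shows that both kernels give the same effect.

To decide identifiability, we implement the loop of LaPlante and Perković's algorithm. Start with $\mathbf X'=\mathbf X$. While a path as in Lemma 11 starts at some $X\in\mathbf X'$, test whether (5) holds in all DAGs of $[\mathcal H]$. If it does not, the effect is not identifiable. If it does, move $X$ from $\mathbf X'$ to $\mathbf C$. This preserves the effect in each DAG by Rule 2 of the do calculus (Pearl, 2009). When no such path remains, the effect is identifiable. The two tests in this loop take polynomial time, as follows.

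A path as in Lemma 11 starts with $X-M$, $M\notin\mathbf X'$, exactly when $M\in\mathbf S\cup\mathbf C$ or some possibly causal path from $M$ to $\mathbf S\cup\mathbf C$ avoids $\mathbf X'\cup\mathrm{Pa}(X,\mathcal H)$. A shortest path of the latter kind is chordless, so orienting its first edge away from $M$ makes it causal. We can therefore try each first edge, apply Meek's rules, and search for a directed path that avoids these nodes.

Statement (5) fails in $\mathcal D$ exactly when $X$ has a parent $P\notin\mathbf X'\cup\mathbf C$ that lies in $\mathbf S$ or is d-connected to $\mathbf S$ given $\mathbf C$ in $\mathcal D_{\mathbf V\setminus\mathbf X'}$. This d-connection is the same for all $\mathcal D\in[\mathcal H]$. So it suffices to test it in one DAG, for each $P$ with $P\to X$ or $P-X$ in $\mathcal H$. ∎

## D Proofs for Section 5: Non-identifiable Regimes

**Proof of Theorem 6.** By the first claim of Theorem 3, one regime per color class is enough. In the instance of its second claim, the DAGs for which a given regime is optimal form an independent set. So $L=\chi(\Gamma)$.

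For the lower bound on $\rho$, draw an independent set $I$ that attains (4), and follow a regime that is optimal throughout $I$. This mixture is itself a regime: at each stage, use its conditional distribution of $X_t$ given the history. That distribution does not depend on the DAG, because the factor $f_{\mathcal D}(\mathbf z_t\mid do(\mathbf x))$ cancels. Since $u>0$, the value in $\mathcal D$ is at least $P(\mathcal D\in I)J^*_{\mathcal D}\ge J^*_{\mathcal D}/\chi_f(\Gamma)$.

Now let the covariates be baseline. We may assume that $\Gamma$ has an edge, since $\rho\le1$. For each edge $\{\mathcal D,\mathcal D'\}$, Proposition 4 and Lemma 17 give an instance in which $\mathbf Z$ is trivial and no $\mathbf x$ is optimal in both DAGs. Add a constant to make its utility positive. There are finitely many such instances, so for some $\gamma\in(0,1)$, every suboptimal $\mathbf x$ in any of them earns at most the fraction $\gamma$ of the optimum.

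Take the product of $n$ copies of each instance, and multiply all the utilities. Values and optimal values both multiply over copies. Hence the ratio $r_{\mathcal D}(\mathbf x)=J_{\mathcal D}(\mathbf x)/J^*_{\mathcal D}$ is the product of the ratios in the copies, each of which is at most 1.

For any $\mathbf x$ and any edge of $\Gamma$, one endpoint receives a suboptimal choice in at least $n/2$ of that edge's copies. Therefore
$$I(\mathbf x)=\{\mathcal D: r_{\mathcal D}(\mathbf x)>\gamma^{n/2}\}$$
is an independent set. Since $\mathbf Z$ is trivial, a regime is simply a distribution over $\mathbf x$. By (4), every regime satisfies
$$\min_{\mathcal D}E\,r_{\mathcal D}(\mathbf x)\le\min_{\mathcal D}P\big(\mathcal D\in I(\mathbf x)\big)+\gamma^{n/2}\le\frac1{\chi_f(\Gamma)}+\gamma^{n/2}.$$
Let $n\to\infty$. ∎

**Proof of Corollary 7.** A graph with an edge has $\chi_f\ge2$, which gives the first claim. For one treatment, Proposition 4 shows that $\Gamma$ is a complete $N$-partite graph together with isolated vertices. So $\chi=\chi_f=N$.

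For hardness, take any finite partial order on a set $\mathbf U$. Let $\mathcal G$ be the complete graph on $\mathbf U\cup\{X,Y\}$. Direct the comparable pairs of $\mathbf U$ according to the order, direct all edges at $Y$ into $Y$, and leave the other edges undirected. The DAGs of $\mathcal G$ are the linear extensions, with $X$ inserted anywhere before $Y$. So $X$ is always active, and its possible parent sets are the down-sets of the order.

By Proposition 4, two DAGs have different effects exactly when their parent sets of $X$ differ. The required path is then $X-U\to Y$ for some $U\in\mathbf U$. So $1/\rho$ is the number of down-sets, which equals the number of antichains. Counting these is #P-complete (Provan and Ball, 1983). ∎
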